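\documentclass[fleqn,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Limits of Power-Law Forgetting with Positively Associated Valences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the retroactive interference model of Georgiou, Katkov and Tsodyks, every memory carries $n$ valences and is erased by the first later memory that exceeds it in all of them. With independent valences, retention decays as $1/t$ up to logarithms, whatever the value of $n$. We ask how much slower forgetting can be when the valences of a memory are positively associated, while different memories remain independent and identically distributed, with continuous marginals. In two dimensions the possible power-law exponents fill exactly the interval $[0.6823\ldots,1]$, whose left end is the real root of $\alpha^3+\alpha=1$. In any dimension retention is at most $C_n/\sqrt t$. This order is attained along a sequence of times for every $n\ge2$, and the best constant satisfies $\log_2C_n\sim 2^n/\sqrt{2\pi n}$. A power law that holds at all large times must have an exponent strictly above $1/2$, and the smallest possible excess is doubly exponentially small in $n$. The examples also show that positive association can increase the probability of a Pareto record, which answers a question of Fill and Sun.
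\end{abstract}

\section*{Introduction}

A memory system that never stops learning has to decide what to give up. The outcome of these decisions is summarized by the retention curve $R(t)$, the probability that a memory is still available at age $t$. Measured curves are often described by a power law \cite{Wixted},
\begin{equation}
R(t)\propto t^{-\alpha}.
\end{equation}
The exponent has a large effect on capacity. The expected number of memories accumulated by time $T$ is $N(T)=\sum_{t=1}^TR(t)$, which grows logarithmically if $\alpha=1$ and as $T^{1-\alpha}$ if $\alpha<1$.

Georgiou, Katkov and Tsodyks \cite{GKT} derived a retention curve from a single rule. Each memory receives $n$ independent measures of importance, called valences, and a new memory erases all stored ones that are lower in every valence. They found
\begin{equation}\label{eq:indep}
R(t)\sim\frac{\log^{n-1}t}{(n-1)!\,t},
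\end{equation}
and their exact curve for $n=5$ matched recognition data. Further properties of this model are studied in \cite{KNGT,Katkov}. According to \eqref{eq:indep}, extra dimensions supply only logarithms and the asymptotic exponent stays at $1$. Independence, however, is a strong assumption. A single feature of an event, such as the presence of a close relative, can make it important in several respects at once. If all valences increase with a common set of independent features, they are \emph{positively associated} in the sense of Esary, Proschan and Walkup \cite{EPW}.

What is known about dependent valences comes from the theory of multivariate records, because $R(t)$ is also the probability that observation $t+1$ of an i.i.d.\ sequence is a Pareto record. In that language \eqref{eq:indep} goes back to \cite{BNS}. Correlated Gaussian valences with a positive definite covariance change only the constant in \eqref{eq:indep} \cite{CKZ}. Smaller exponents arise when the valences compete for a common budget. The uniform distribution on a simplex gives $\alpha=1/n$ \cite{HT}, and the Dirichlet family analyzed by Fill and Sun \cite{FS} gives every $\alpha\in(0,1)$ already for $n=2$. The work closest to ours is the treatment of positive dependence in \cite{FS}. There it is proved that association cannot raise $R(1)$ above its value under independence, and an associated family is given whose retention curves lie below the independent one at all times. Whether association always implies their ``positive record-setting probability dependence'', which would force this comparison at all times, is left open in \cite[Section 4.3]{FS}.

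Here we show that the comparison can fail by a power of $t$, and we find out how large that power can be. For associated valences the smallest exponent is $0.6823\ldots$ in two dimensions. It decreases to $1/2$ as dimensions are added, but never reaches it. The dependence on $n$ is obtained with combinatorial ideas that Spencer \cite{Spencer} and Ho\c{s}ten and Morris \cite{HM} developed for the order dimension of complete graphs.

\section*{The Model}

One item is acquired per time step. The valence vectors of the items are independent copies of $V=(V_1,\dots,V_n)$, and we always assume that each $V_i$ has a continuous distribution. As in \cite{GKT}, an item is erased when a later item is larger on all $n$ axes. For a set of axes $S\subseteq[n]=\{1,\dots,n\}$, write
\begin{equation}
h_S(v)=\Prob(V_i>v_i\text{ for all }i\in S),\qquad h(v)=h_{[n]}(v),
\end{equation}
with $h_\emptyset=1$. The \emph{hazard} $h(v)$ is the chance that a stored item with valences $v$ is erased in the next step, so that
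\begin{equation}
R(t)=\E\,\big(1-h(V)\big)^t .
\end{equation}
Since $h(V)\le h_{\{1\}}(V)$, which is uniform on $[0,1]$, we always have $R(t)\ge1/(t+1)$.

The valences are \emph{associated} if $\mathrm{Cov}(\phi(V),\psi(V))\ge0$ for all bounded coordinatewise nondecreasing functions $\phi,\psi$. Taking indicator functions, we get
\begin{equation}\label{eq:assoc}
h(v)\ge h_S(v)\,h_{S^c}(v)\qquad\text{for all $v$ and $S$.}
\end{equation}
This is the only consequence of association that is needed for the bounds below.

A retention curve need not follow a power law, so we define its \emph{exponent} as
\begin{equation}
\limsup_{t\to\infty}\frac{-\log R(t)}{\log t}.
\end{equation}
It equals $\alpha$ whenever $R(t)=t^{-\alpha+o(1)}$. Let $\alpha_n$ be the infimum of the exponent over all associated valences in $n$ dimensions. Then $\alpha_1=1$, and $\alpha_{n+1}\le\alpha_n$ because duplicating an axis changes nothing. The first nontrivial case can be solved exactly.

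\paragraph{Result 1 (two dimensions).}
\emph{Let $\alpha_*=0.6823\ldots$ be the real root of}
\begin{equation}
\alpha^3+\alpha=1 .
\end{equation}
\emph{For two associated valences the exponent is at least $\alpha_*$. For every $\alpha\in[\alpha_*,1]$ there are two associated valences and constants $c,C>0$ with $ct^{-\alpha}\le R(t)\le Ct^{-\alpha}$ for all $t\ge1$. In particular $\alpha_2=\alpha_*$.}

\medskip
The case $\alpha=1$ is given by $V_1=V_2$. The other examples are built in the next section, and the bound is derived in Appendix~\ref{ap:two}.

One might expect further dimensions to push the exponent towards zero, as they do for the simplex. They do not. Call a family of subsets of $[n]$ \emph{intersecting} if any two of its members, equal or not, have a common element. Let $\lambda_n$ be the number of maximal intersecting families, and put
\begin{equation}
m_n=\binom{n-1}{\lfloor n/2\rfloor-1}\qquad(n\ge2).
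\end{equation}

\paragraph{Result 2 (the square-root bound).}
\emph{Let $n\ge2$. For any $n$ associated valences,}
\begin{equation}\label{eq:sqrt}
R(t)\le\frac{2^n\lambda_n}{\sqrt t}\qquad\text{for all }t\ge1 .
\end{equation}
\emph{There are $n$ associated valences for which $\limsup_{t\to\infty}\sqrt t\,R(t)\ge2^{m_n-3}$. The smallest constant $C_n$ that can replace $2^n\lambda_n$ in \eqref{eq:sqrt} satisfies}
\begin{equation}\label{eq:const}
\log_2C_n\sim\frac{2^n}{\sqrt{2\pi n}}\qquad(n\to\infty).
\end{equation}

For the derivation see Appendix~\ref{ap:sqrt}. It follows that $N(T)\le2C_n\sqrt T$. Likewise the expected number of Pareto maxima among $T$ independent associated vectors, which is $TR(T-1)$, is $O(\sqrt T)$ in every fixed dimension.

The examples in Result 2 reach the order $t^{-1/2}$ at widely separated times. Result 1 shows that two axes cannot keep this up at all times. No finite number of axes can, although the shortfall vanishes very quickly.

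\paragraph{Result 3 (many dimensions).}
\emph{For every $n\ge2$,}
\begin{equation}\label{eq:gap}
\alpha_n\ge\tfrac12+2^{-4n2^n}.
\end{equation}
\emph{There are $n$ associated valences with $R(t)=t^{-\alpha+o(1)}$ for every $\alpha\in(0,1)$ that satisfies either of the conditions}
\begin{align}
&n\ge3\quad\text{and}\quad \alpha+\alpha^{n/(n-1)}\ge1,\label{eq:small}\\
&n\ge5\quad\text{and}\quad \alpha\ge\tfrac12+2^{-m_{n-3}-1}.\label{eq:large}
\end{align}
\emph{Consequently $\alpha_n\to1/2$, and}
\begin{equation}\label{eq:loglog}
\log_2\log_2\frac1{\alpha_n-1/2}=n+O(\log n).
\end{equation}

The derivation is in Appendix~\ref{ap:many}. Condition \eqref{eq:small} is the better one in low dimensions. It gives $\alpha_3<0.57$ and $\alpha_4<0.55$, and for the dimension selected in \cite{GKT} we obtain $0.5<\alpha_5<0.54$.

\section*{Examples}

Our examples take the idea of shared features literally. There is a countably infinite set of features. An item has feature $f$ with probability $p_f$, independently of its other features, and $\sum_fp_f<\infty$. Each axis $i$ ranks the features by a bijection $w_i$ onto $\{1,2,\dots\}$, and judges an item by its best feature:
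\begin{equation}\label{eq:feature}
V_i=W_i+Z_i,\qquad W_i=\max\{w_i(f):f\text{ is present}\}.
\end{equation}
Here the maximum of the empty set is $0$, and the $Z_i$ are independent uniform variables on $(0,1)$ that break ties. We call \eqref{eq:feature} a \emph{feature model}. The vector $V$ has a density. Both $V$ and $W$ are associated, since nondecreasing functions of finitely many independent variables are associated and association passes to limits in distribution \cite{EPW}. The vector $W$ is an instance of a max-infinitely divisible law, a classical source of association \cite{Resnick}.

We say that $g$ \emph{beats} $f$ on axis $i$ if $w_i(g)>w_i(f)$, and that a set of features \emph{covers} $f$ if on every axis one of its members beats $f$. Let $c_f$ be the probability that the features of a random item cover $f$. An item that has $f$ can only be erased by an item that has $f$ or covers it. Hence
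\begin{equation}\label{eq:protect}
h(V)\le p_f+c_f\qquad\text{whenever $f$ is present.}
\end{equation}

To see where the square root comes from, consider for a moment just $D$ features, each of probability $D^{-2}$, which two axes rank in opposite orders. About one item in $D$ has a feature. Covering it takes two features, so its hazard is at most $2D^{-2}$. A fraction of order $1/D$ of the items therefore survives for $D^2$ steps. (The same quadratic relation appears in correlation inequalities for product measures \cite{Gladkov}.) The difficulty is to arrange this on all time scales at once, since the features that serve long times tend to erase those that serve shorter times.

Fix $\alpha\in(0,1)$. In a \emph{graded} feature model there are $\lceil2^{(1-\alpha)j}\rceil$ features of \emph{level} $j$, for $j=1,2,\dots$, each with $p_f=2^{-j}$. The probabilities at level $j$ add up to between $2^{-\alpha j}$ and $2\cdot2^{-\alpha j}$. By independence and a union bound, for fixed $k$ and any $x_1,\dots,x_k\ge0$,
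\begin{equation}\label{eq:union}
\Prob(\text{$k$ distinct features are present, of levels at least }x_1,\dots,x_k)=O\big(2^{-\alpha(x_1+\dots+x_k)}\big).
\end{equation}
We show in Methods that in a graded model
\begin{equation}\label{eq:criterion}
\sup_f\frac{c_f}{p_f}<\infty\quad\Longrightarrow\quad
\begin{cases}
R(t)=t^{-\alpha+o(1)}&\text{for every }n,\\
ct^{-\alpha}\le R(t)\le Ct^{-\alpha}&\text{for }n=2.
\end{cases}
\end{equation}
What remains is to choose the rankings. List the features once and for all by nondecreasing level; ``earlier'' and ``later'' features refer to this list. A set is ranked \emph{forwards} if its later features rank higher, and \emph{backwards} if they rank lower. Given a ratio $\rho>1$, \emph{epoch} $u$ is the finite set of features with levels in $[\rho^u,\rho^{u+1})$. Epochs with $u<0$ are empty.

\paragraph{The rankings for Result 1.}
Let $\alpha\in[\alpha_*,1)$ and $\rho=1/\alpha$, and number the two axes modulo $2$. For every integer $u$, epochs $u$ and $u+1$ form a block of consecutive ranks on axis $u$. Epoch $u$ is placed at the top of the block, forwards, and epoch $u+1$ below it, backwards. Blocks with larger $u$ rank higher.

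Let $f$ have level $j$ and lie in epoch $u$. On axis $u$ it is beaten by the later features of epoch $u$ and by epochs $u+2,u+3,\dots$. All of these have level at least $j$. On the other axis it is beaten by the earlier features of epoch $u$, by epoch $u-1$, and by epochs $u+1,u+2,\dots$. All of these have level at least $\rho^{u-1}>\alpha^2j$. A single feature that beats $f$ on both axes lies in epoch $u+2$ or beyond, so its level exceeds $j/\alpha$. Applying \eqref{eq:union} to covers by one and by two features, we get
\begin{equation}
c_f=O\big(2^{-j}\big)+O\big(2^{-(\alpha+\alpha^3)j}\big)=O(p_f).
\end{equation}
By \eqref{eq:criterion}, this proves the existence part of Result 1.

\section*{Discussion}

The exponent $1$ of the retroactive interference model can be lowered without changing the erasure rule and without making the valences compete. Two valences that are driven by shared features can store of order $T^{1-\alpha_*}=T^{0.317\ldots}$ memories, which is eventually more than any fixed number of independent valences can store. Duplicating an axis gives such an example for every $n\ge2$. Association therefore does not imply positive record-setting probability dependence in any of these dimensions. We have not addressed the companion question of \cite{FS} on negative association.

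The gain has a limit that extra dimensions cannot remove. The reason is that a large set of points in $\mathbb R^n$ always contains one that is covered by just two others, one on some of the axes and one on the rest. Inequality \eqref{eq:assoc} turns these two partial threats into a complete one, at the cost of multiplying their probabilities. As a result, a power law with $\alpha\le1/2$ that persists indefinitely is incompatible with associated valences in every finite dimension, and one with $\alpha<\alpha_*$ requires at least three.

These conclusions concern long times. The constant in \eqref{eq:sqrt} is too large to constrain the fit of \cite{GKT} to lists of $500$ words, and \eqref{eq:const} shows that its rapid growth with $n$ is unavoidable. Our rankings were designed to be extremal, and we do not suggest that the brain uses them. The exact value of $\alpha_n$ for $n\ge3$ remains open.

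\section*{Methods}

\subsection*{Hazards and retention}

Let $K(y)=\Prob(h(V)\le y)$. For $0<y<1$ and $t\ge1$,
\begin{equation}\label{eq:RK}
(1-y)^tK(y)\le R(t)\le K(y)+e^{-ty},\qquad
R(t)\le\E\,e^{-th(V)}=t\int_0^\infty e^{-tx}K(x)\,dx .
\end{equation}
We use three consequences.
\begin{enumerate}
\item[(H1)] If $K(y)\le Cy^\beta$ for all $y>0$, where $0<\beta\le1$, then $R(t)\le C\,\Gamma(1+\beta)t^{-\beta}\le Ct^{-\beta}$.
\item[(H2)] If $K(y)\ge cy^\beta$ for small $y$, then $R(t)\ge(c/4)t^{-\beta}$ for large $t$. To see this, take $y=1/t$.
\item[(H3)] If the exponent is less than $\gamma$, then $K(y)\ge y^\gamma$ for small $y$. Indeed, choose $\gamma'$ above the exponent and $\varepsilon>0$ with $\gamma'(1+\varepsilon)<\gamma$. For $t=\lceil y^{-1-\varepsilon}\rceil$ and small $y$ we get $K(y)\ge t^{-\gamma'}-\exp(-y^{-\varepsilon})\ge y^\gamma$.
\end{enumerate}

Given a small $y$ and $s>0$, an \emph{item of depth $s$} is a copy of $V$ conditioned on $h(V)\le y^s$. In the situation of (H3), conditioning multiplies probabilities by at most $y^{-\gamma s}$. So an item $V'$ of depth $s$ satisfies
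\begin{equation}\label{eq:depth}
\Prob(V'_i>v_i\text{ for all }i\in S)\le h_S(v)\,y^{-\gamma s}\qquad\text{for all $v$ and $S$.}
\end{equation}
Independent items, conditioned or not, almost surely have no ties on any axis.

\subsection*{Analysis of graded models}

We prove \eqref{eq:criterion}. Suppose that $c_f\le Ap_f$ for all $f$. Some feature of level $j$ is present with probability at least $1-\exp(-2^{-\alpha j})\ge2^{-\alpha j}/2$. By \eqref{eq:protect}, $K((1+A)2^{-j})\ge2^{-\alpha j}/2$ for all $j$. Since $K$ is nondecreasing, (H2) applies and gives $R(t)\ge ct^{-\alpha}$.

For the upper bounds put $G(w)=\Prob(W_i\ge w_i\text{ for all }i)$. An item with $W'\ge W$ and with $Z'_i>Z_i$ for all $i$ erases $V$, so
\begin{equation}\label{eq:hG}
h(V)\ge G(W)\,\Pi,\qquad\Pi=\prod_i(1-Z_i).
\end{equation}
The factor $\Pi$ is independent of $W$, and $\E\,\Pi^{-\beta}<\infty$ for $\beta<1$. Also $G(W)$ is at least the product of $p_f$ over the features present. For $0<\beta<\alpha$ this gives
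\[
\E\,G(W)^{-\beta}\le\prod_f\big(1+p_f^{1-\beta}\big)\le\exp\Big(2\sum_{j\ge1}2^{-(\alpha-\beta)j}\Big)<\infty .
\]
Hence $\E\,h(V)^{-\beta}<\infty$. Markov's inequality and (H1) give $R(t)=O(t^{-\beta})$ for every $\beta<\alpha$, so $R(t)=t^{-\alpha+o(1)}$.

Now let $n=2$. It is enough to show that $\Prob(G(W)\le y)=O(y^\alpha)$ for all $y>0$. Conditioning on $\Pi$ in \eqref{eq:hG} then gives $K(y)=O(y^\alpha\,\E\,\Pi^{-\alpha})$, and (H1) applies. We may take $y<1$, in which case $G(W)\le y$ requires some feature to be present.

If the same feature $f$ is the best one present on both axes, then $G(W)\ge p_f$. This case contributes at most $\sum_{p_f\le y}p_f=O(y^\alpha)$.

Otherwise the best features on axes $1$ and $2$ are distinct, say $f$ and $g$. Let $b_i(f)$ be the sum of $p_{f'}$ over all $f'$ with $w_i(f')\ge w_i(f)$, and let $b=\sum_fp_f$. By association,
\[
G(W)\ge\big(1-e^{-b_1(f)}\big)\big(1-e^{-b_2(g)}\big)\ge\kappa\, b_1(f)\,b_2(g),
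\]
where $\kappa>0$ depends only on $b$. This case therefore contributes at most
\[
\sum_{f\ne g}p_fp_g\Big(\frac{y}{\kappa\,b_1(f)b_2(g)}\Big)^{\alpha}
\le\Big(\frac y\kappa\Big)^\alpha\Big(\int_0^bx^{-\alpha}dx\Big)^2=O(y^\alpha).
\]
The inequality holds because, for each $i$, the intervals $(b_i(f)-p_f,\,b_i(f)]$ are disjoint subsets of $(0,b]$. This proves \eqref{eq:criterion}.

\subsection*{Lexicographic rankings}

The following device is a variant of the lexicographic construction of scrambling orders in \cite{Spencer}, with the set system of \cite{KS}. The modification is that the last digit may take many values.

\begin{enumerate}
\item[(L)] \emph{Let $d\ge2$ and $m=m_d$, and let a finite set of features be divided into $2^{m-1}$ groups, possibly empty. It can be ranked on $d$ axes so that no single feature covers another, and so that two features can cover $f$ only if both belong to the group of $f$.}
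\end{enumerate}

Let $S_1,\dots,S_m$ be the subsets of $[d]$ of size $\lfloor d/2\rfloor$ that contain $1$. Any two of them intersect, neither contains the other, and their union is not $[d]$. So for $r\ne r'$, the union of $S_r$ or $S_r^c$ with $S_{r'}$ or $S_{r'}^c$ is never $[d]$.

Give each feature a string $(x_1,\dots,x_m)$, in which $x_1,\dots,x_{m-1}\in\{0,1\}$ name its group and the integer $x_m$ names the feature within the group. On axis $i$, change the sign of every $x_r$ with $i\notin S_r$, and rank the resulting strings lexicographically. Suppose that the strings of $g$ and $f$ first differ at position $r$. Then $g$ beats $f$ exactly on $S_r$ if $x_r(g)>x_r(f)$, and exactly on $S_r^c$ otherwise. Neither set is $[d]$. If $g$ and $g'$ cover $f$, they must first differ from $f$ at the same position $r$, and $x_r(f)$ must lie strictly between $x_r(g)$ and $x_r(g')$. This is possible only for $r=m$, which proves (L).

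\appendix

\section{Solution of the Two-Dimensional Model}\label{ap:two}

We prove the bound in Result 1. Suppose that two associated valences have an exponent below $\alpha_*$, and choose $\gamma<\beta<\alpha_*$ with $\gamma$ above the exponent. Then $\beta+\beta^3<1$ and $\beta^2<1/2$, so we can fix an integer $r\ge2$ such that
\begin{equation}\label{eq:r}
\beta+\beta^{3-1/r}<1,\qquad\beta^{2-1/r}<1-\beta^2 .
\end{equation}
Take independent items $V^0,\dots,V^{3r}$, where $V^k$ has depth $s_k=\beta^{-k/r}$, and put
\[
x_i^k=\frac{\log h_{\{i\}}(V^k)}{\log y}\qquad(i=1,2).
\]
Thus $x^k_i$ is a nondecreasing function of $V^k_i$, and the function is the same for all $k$. With probability tending to one as $y\to0$, the following hold for all indices.
\begin{enumerate}
\item[(a)] $x_1^k+x_2^k\ge s_k$. This is \eqref{eq:assoc} combined with $h(V^k)\le y^{s_k}$.
\item[(b)] $x_i^k\le\beta s_k$. Since $h_{\{i\}}(V)$ is uniform, this fails with probability at most $y^{(\beta-\gamma)s_k}$.
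\item[(c)] If $k<l\le k+r$, then $x^l_i\le x^k_i$ for at least one $i$. Otherwise $V^l$ exceeds $V^k$ on both axes. By \eqref{eq:depth}, this has probability at most $y^{s_k-\gamma s_l}\le y^{(1-\gamma/\beta)s_k}$.
\end{enumerate}
Fix an outcome for which (a)--(c) hold. We show that they are inconsistent.

Let $l\ge r$. By (c) with $k=l-r$ and by (b), there is an axis $i(l)$ on which $x^l$ is at most $\beta s_{l-r}=\beta^2s_l$. By (a), on the other axis $x^l$ is at least $(1-\beta^2)s_l$. We claim that
\begin{equation}\label{eq:alternate}
i(k)\ne i(l)\qquad\text{whenever $k\ge r$ and }l-k\in\{r-1,r\}.
\end{equation}
Suppose instead that, say, $i(k)=i(l)=1$. Since $s_k\le\beta^{1-1/r}s_l$, (b) and \eqref{eq:r} give
\[
x_2^k\le\beta^{2-1/r}s_l<(1-\beta^2)s_l\le x_2^l .
\]
Then (c) forces $x_1^l\le x_1^k\le\beta^2s_k\le\beta^{3-1/r}s_l$. Adding $x_2^l\le\beta s_l$ and using \eqref{eq:r}, we get $x_1^l+x_2^l<s_l$. This contradicts (a) and proves \eqref{eq:alternate}.

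For $r\le k<2r$, both $i(k)$ and $i(k+1)$ differ from $i(k+r)$ by \eqref{eq:alternate}. There are only two axes, so $i(k)=i(k+1)$. Hence $i(r)=i(2r)$, which contradicts \eqref{eq:alternate}. This completes the proof of Result 1.

\section{Square-Root Bound Derivation}\label{ap:sqrt}

\paragraph{The bound.}
We sort the items of small hazard into classes indexed by maximal intersecting families, the objects that count the vertices in \cite{HM}. Recall that such a family $\mathcal M$ is closed under taking supersets and contains exactly one of $S$ and $S^c$ for every $S$. In particular it has $2^{n-1}$ members. For $y>0$ define
\[
A_{\mathcal M}=\{v:\ h_S(v)\le\sqrt y\ \text{ for all }S\in\mathcal M\}.
\]

First, every $v$ with $h(v)\le y$ lies in some $A_{\mathcal M}$. Consider the family $\mathcal B=\{S:h_{S^c}(v)>\sqrt y\}$. If $S,T\in\mathcal B$ were disjoint, then $S\subseteq T^c$ would give $h_S(v)\ge h_{T^c}(v)>\sqrt y$, and \eqref{eq:assoc} would give $h(v)>y$. So $\mathcal B$ is intersecting and extends to a maximal intersecting family $\mathcal M$. For $S\in\mathcal M$ we have $S^c\notin\mathcal B$, which says that $h_S(v)\le\sqrt y$.

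Second, each class is small. Let $a=\Prob(V\in A_{\mathcal M})$ and let $V'$ be an independent copy of $V$. The set of axes on which $V'$ exceeds $V$ and the set on which $V$ exceeds $V'$ are almost surely complementary, so one of them belongs to $\mathcal M$. By symmetry,
\[
a^2=\Prob(V,V'\in A_{\mathcal M})\le2\sum_{S\in\mathcal M}\E\big[\mathbf 1\{V\in A_{\mathcal M}\}\,h_S(V)\big]\le2^n\sqrt y\;a .
\]
Thus $a\le2^n\sqrt y$. Summing over $\mathcal M$ gives $K(y)\le2^n\lambda_n\sqrt y$, and (H1) gives \eqref{eq:sqrt}.

\paragraph{The example.}
Put $Q=2^{m_n-1}$ and $D_k=2^{3^k}$, so that $D_{k+1}=D_k^3$. We build a feature model in stages $k=1,2,\dots$. Stage $k$ consists of $Q$ groups of $D_k$ features, each feature having probability $D_k^{-2}$. On every axis, higher stages rank above lower ones. Within a stage we use the rankings (L) with $d=n$.

A cover of a feature $f$ of stage $k$ must contain a feature of a higher stage, or three features of stage $k$, or two features from the group of $f$. For fixed $n$ and large $k$, therefore,
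\[
c_f\le\sum_{l>k}\frac Q{D_l}+\Big(\frac Q{D_k}\Big)^3+\frac1{2D_k^2}\le\frac1{D_k^2}.
\]
By \eqref{eq:protect}, $K(2D_k^{-2})\ge1-e^{-Q/D_k}$. At time $t=D_k^2/4$, the first inequality in \eqref{eq:RK} yields
\[
\sqrt t\,R(t)\ge\frac{D_k}2\Big(1-\frac2{D_k^2}\Big)^{D_k^2/4}\big(1-e^{-Q/D_k}\big)\longrightarrow\frac Q{2\sqrt e}>2^{m_n-3}.
\]

\paragraph{The constant.}
We have shown that $2^{m_n-3}\le C_n\le2^n\lambda_n$. A maximal intersecting family is determined by its members that avoid $n$, and these form a family of subsets of $[n-1]$ that is closed under taking supersets. By Kleitman's theorem \cite{Kleitman}, the number of such families is $2^{(1+o(1))\binom{n-1}{\lfloor(n-1)/2\rfloor}}$. By Stirling's formula, this binomial coefficient and $m_n$ are both asymptotic to $2^n/\sqrt{2\pi n}$. This gives \eqref{eq:const} and completes the proof of Result 2.

\section{Multidimensional Exponent Derivation}\label{ap:many}

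\paragraph{A coloring fact.}
Let $n\ge2$, $q=2^n$, $L=3nq$ and $J=2^L$. We need the following statement. It is proved by labeling, in the manner of the usual proof of the Erd\H{o}s--Szekeres theorem \cite{ES}. Ramsey problems with a prescribed order of gaps are studied more generally in \cite{CFS}.

\begin{enumerate}
\item[(C)] \emph{If the pairs from $\{1,\dots,J\}$ are colored with $q$ colors, there are $j<k<l$ such that $(j,k)$ and $(k,l)$ have the same color and $k-j>l-k$.}
\end{enumerate}

Suppose not. Define the \emph{scale} of a distance $\delta\in\{1,\dots,J-1\}$ as $\lfloor\log_2\delta\rfloor+1\in\{1,\dots,L\}$. For each color $S$, let $\ell_S(k)$ be the largest scale of $k-j$ over the pairs $(j,k)$ of color $S$ with $j<k$, or $0$ if there are none. If $k<l$ and $(k,l)$ has color $S$, then
\[
\ell_S(k)\le\text{scale of }(l-k)\le\ell_S(l).
\]
The first inequality holds by our supposition and the second by definition. Hence, among points that share the same label vector $(\ell_S)_S$, the distances have at most $q$ different scales.

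A set of integers whose distances have at most $q$ scales has at most $2^q$ elements. This follows by induction from the trivial case of no scales. If the largest scale is $\sigma$, the set lies in an interval $[x,x+2^\sigma)$, and scale $\sigma$ does not occur within either half of that interval.

There are at most $(L+1)^q$ label vectors, so $J\le(2L+2)^q$. But $J=(8^n)^q$, and $8^n>6n2^n+2=2L+2$ for $n\ge2$. This contradiction proves (C).

\paragraph{The bound \eqref{eq:gap}.}
Suppose that $n$ associated valences have an exponent below $J/(2J-1)$, and choose $\gamma$ strictly between the two numbers. Take independent items $V^1,\dots,V^J$, where $V^k$ has depth $k$. For $j<k$, color the pair $(j,k)$ by the set of axes on which $V^k$ exceeds $V^j$. By (C), almost surely there are a set $S$ and indices $j<k<l$ with $j+l\le2k-1$ such that
\[
V^l\text{ exceeds }V^k\text{ on }S\qquad\text{and}\qquad V^j\text{ exceeds }V^k\text{ on }S^c .
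\]
Fix $S,j,k,l$ and condition on $V^k$. By independence, \eqref{eq:depth} and \eqref{eq:assoc}, this event has probability at most
\[
h_S(V^k)\,h_{S^c}(V^k)\,y^{-\gamma(j+l)}\le h(V^k)\,y^{-\gamma(2k-1)}\le y^{k-\gamma(2k-1)}.
\]
The right side tends to zero with $y$, because $\gamma<J/(2J-1)\le k/(2k-1)$. A fixed finite number of such events cannot have total probability one. Therefore
\[
\alpha_n\ge\frac J{2J-1}>\frac12+2^{-L-2}\ge\frac12+2^{-4n2^n}.
\]

\paragraph{Cyclic rankings.}
We now turn to the examples, which are graded feature models. Take $d\ge3$ axes, numbered modulo $d$. For every integer $u$, the epochs $u-1,u,\dots,u+d-2$ form a block of consecutive ranks on axis $u$. Epoch $u$ is at the top of the block, forwards. Epoch $u-1$ is directly below it, backwards. The remaining epochs are at the bottom, in any order. Blocks with larger $u$ rank higher.

For a feature $f$ of level $j$ in epoch $u$, this has three consequences.
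\begin{enumerate}
\item[(i)] On axis $u$, $f$ is beaten only by the later features of epoch $u$ and by the epochs from $u+d-1$ on. All of these have level at least $j$.
\item[(ii)] On axis $u+1$, $f$ is beaten only by the earlier features of epoch $u$, by epoch $u+1$, and by the epochs from $u+d$ on. All of these have level at least $\rho^u>j/\rho$.
\item[(iii)] Since $u+d-1>u+1$, a feature that beats $f$ on both of these axes lies in epoch $u+d$ or beyond. Its level exceeds $\rho^{d-1}j$.
\end{enumerate}
Under condition \eqref{eq:small}, take $d=n$ and $\rho=\alpha^{-1/(n-1)}$. Then \eqref{eq:union} gives
\[
c_f=O\big(2^{-\alpha\rho^{n-1}j}\big)+O\big(2^{-\alpha(1+1/\rho)j}\big)
=O\big(2^{-j}\big)+O\big(2^{-(\alpha+\alpha^{n/(n-1)})j}\big)=O(p_f),
\]
and \eqref{eq:criterion} gives $R(t)=t^{-\alpha+o(1)}$.

\paragraph{Cyclic and lexicographic rankings combined.}
Under condition \eqref{eq:large}, put $m=m_{n-3}$ and $\rho=3/2$. On three axes use the cyclic rankings with $d=3$. On the other $n-3$ axes, rank higher epochs above lower ones, and use (L) within each epoch. The groups of epoch $u$ are obtained by cutting its range of levels $[\rho^u,\frac32\rho^u)$ into $2^{m-1}$ intervals of length $2^{-m}\rho^u$.

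Let $f$ have level $j$ and lie in epoch $u$. Consider only the cyclic axes $u$ and $u+1$ and the $n-3$ lexicographic axes. Every feature that beats $f$ on one of them has level at least $\rho^u>2j/3$. If the features present cover $f$, choose a minimal subset of them that covers $f$ on these axes. One of the following cases occurs.
\begin{itemize}
\item The subset has at least three members. Then three features of level at least $2j/3$ are present.
\item Some member beats $f$ on both cyclic axes. By (iii), its level is at least $9j/4$.
\item The subset is a pair $\{g,g'\}$, where $g$ beats $f$ on axis $u$ and $g'$ beats $f$ on axis $u+1$, and $g$ is outside epoch $u$. By (i), $g$ lies in epoch $u+2$ or beyond. The two levels are at least $3j/2$ and $2j/3$.
\item The subset is such a pair, and $g$ is in epoch $u$. By (i), the level of $g$ is at least $j$. If $g'$ is in a higher epoch, its level exceeds $j$. If $g'$ is in epoch $u$, then (L) places it in the group of $f$. In both situations its level is at least $j-2^{-m}\rho^u\ge(1-2^{-m})j$.
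\end{itemize}
In each of the four cases the stated bounds on the levels add up to at least $(2-2^{-m})j$. Condition \eqref{eq:large} gives
\[
\alpha\,(2-2^{-m})\ge\tfrac12(1+2^{-m})(2-2^{-m})\ge1,
\]
so \eqref{eq:union} yields $c_f=O(2^{-j})$. By \eqref{eq:criterion}, $R(t)=t^{-\alpha+o(1)}$.

Together with \eqref{eq:gap}, this shows that for $n\ge5$
\[
m_{n-3}+1\le\log_2\frac1{\alpha_n-1/2}\le4n2^n .
\]
Since $m_{n-3}$ is of order $2^n/\sqrt n$, we obtain \eqref{eq:loglog}. This completes the proof of Result 3.

\end{document}
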